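# Learning to Price Faster with Reference Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When consumers remember past prices, an optimal pricing plan varies the price within each sales season, and this variation is informative about demand. We ask how much it is worth in the episodic linear model of Kazerouni and Van Roy (2017). For priors with concave revenue and interior optimal prices, we determine the optimal Bayesian regret over $K$ seasons up to a constant factor and show that Thompson Pricing attains it. The answer is not monotone in the duration of memory. If seasons have at least seven periods and the prior covers moderate reference effects of either sign, regret is of order $\sqrt K$ without memory, $K^{1/4}$ with one period of memory, $\log K$ with two, and $\sqrt K$ with three or more. When lag coefficients are shared across the season, the order of regret falls as the number of unknown coefficients grows from zero to three.

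## 1. Introduction

Consider a seller who runs one sales season after another and whose customers compare each price with the last few. Such reference effects give the seller more parameters to learn. They also give her a reason to change prices within a season, for instance by marking down at its end, so that she collects information even when she does not experiment. In this paper we determine which of these two forces prevails.

Kazerouni and Van Roy (2017) introduced an episodic model of this problem and proposed Thompson Pricing (TP). For linear demand with $n$ periods of memory and seasons of length $H$, they bound its Bayesian regret by $\tilde O(n^2\sqrt{KH})$. This bound has the same rate in $K$ for every $n$. We show that the true rate can be $\sqrt K$, $K^{1/4}$, $\log^2K$ or $\log K$, depending on $n$ and $H$. In each case TP is within a constant factor of the best strategy.

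Our results rest on a single formula. Let $\chi$ be the least singular value of the regression matrix generated by the optimal price path. Both the optimal regret and the regret of TP are of order $\mathbb E[\chi^{-2}\log(1+\chi^2\sqrt K)]$, with the expectation taken under the prior. The rates then follow from a study of the demand models for which $\chi$ is small.

There is a large literature on the rates at which prices can be learned. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) establish square-root and logarithmic regimes for memoryless demand. With reference effects, den Boer and Keskin (2022) and Agrawal and Tang (2024) give asymptotically optimal strategies for a single long season. The idea that optimal prices can supply their own exploration appears in den Boer and Zwart (2015), where the cause is finite inventory. In control, Wang et al. (2025) obtain polylogarithmic regret when the optimal policy is persistently exciting, and Ziemann and Sandberg (2022) prove square-root lower bounds when it is uninformative.

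These results treat the two extremes. They do not determine Bayesian regret, which can be dominated by nearly uninformative models. The closest precedents for that phenomenon are the $\log^2$ Bayes risk of Lai (1987) for independent arms and the inverse-square law of Bu et al. (2022) for pricing with offline data. General bounds for Thompson sampling (Russo and Van Roy 2014, 2016; Zhu et al. 2026) are of order $\sqrt K$ up to logarithms, and Gopalan (2026) removes the logarithms for modified samplers. To our knowledge, the formula above and the resulting classification are new.

Section 2 describes the model. Section 3 recalls TP and states the formula. Section 4 evaluates it for each memory duration, and Section 5 treats shared lag coefficients. Section 6 proves a general theorem and derives the other results from it. Section 7 concludes.

## 2. Problem Formulation

### 2.1. Linear Demand with Reference Effects

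Fix integers $0\le n<H$. In each episode the seller posts prices $p=(p_1,\dots,p_H)\in[0,p_{\max}]^H$. Demand in period $h$ is governed by
$$d_h=\alpha+\beta p_h+\phi_\ell^\top(p_{h-\ell},\dots,p_{h-1}),\qquad \ell=\min(h-1,n),\tag{1}$$
where $\phi_\ell\in\mathbb R^\ell$ and the last term is absent if $\ell=0$. The unknown parameter $\theta=(\alpha,\beta,\phi_1,\dots,\phi_n)$ has dimension $D=2+n(n+1)/2$. The seller is credited with revenue $p_hd_h$ and observes $d_h$ plus independent $N(0,\sigma^2)$ noise. This is the model of Kazerouni and Van Roy (2017, Section 4), after their logarithmic transformation of the observations.

In vector form,
$$d=\alpha\mathbf 1+L_\theta p=X(p)\theta,$$
where $L_\theta$ is lower triangular and the $H\times D$ matrix $X(p)$ is affine in $p$. The revenue of an episode is $V_\theta(p)=p^\top X(p)\theta$. Let $Q_\theta=-(L_\theta+L_\theta^\top)$.

**Assumption 1.** The prior is supported on a compact convex set $\Theta$ with nonempty interior, on which its density lies between two positive constants. For every $\theta\in\Theta$, the matrix $Q_\theta$ is positive definite and $p^*(\theta)=\alpha Q_\theta^{-1}\mathbf 1$ lies in $(0,p_{\max})^H$.

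We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. These may depend on the model and the prior, but not on $K$, the strategy or the realized $\theta$. Under Assumption 1, $p^*$ is smooth and
$$V_\theta(p^*(\theta))-V_\theta(p)=\tfrac12(p-p^*(\theta))^\top Q_\theta(p-p^*(\theta))\asymp\|p-p^*(\theta)\|^2.\tag{2}$$

A strategy $S$ may randomize, may know $K$, and may react to observations within an episode. Let $\mathbf p_k$ be its price path in episode $k$, and let
$$R_K(S,\theta)=\mathbb E\Big[\sum_{k=1}^K \big(V_\theta(p^*(\theta))-V_\theta(\mathbf p_k)\big)\,\Big|\,\theta\Big].$$
The Bayesian regret is $R_K(S)=\mathbb E[R_K(S,\theta)]$, and $R_K^*=\inf_SR_K(S)$.

### 2.2. Excitation

The following statistic measures what the seller learns by pricing optimally.

**Definition 1.** The *excitation* of $\theta$ is $\chi(\theta)=\min_{\|u\|=1}\|X(p^*(\theta))u\|$.

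Without memory the optimal price is constant, so it cannot separate $\alpha$ from $\beta$, and $\chi=0$.

## 3. Thompson Pricing

### 3.1. The Algorithm

Let $\mathcal H_k$ contain the samples, prices and observations that precede episode $k$. TP draws $\hat\theta_k$ from the posterior given $\mathcal H_k$ and posts $\mathbf p_k=p^*(\hat\theta_k)$. If the prior is a normal distribution conditioned on $\Theta$, this amounts to redrawing from the normal posterior until the sample falls in $\Theta$. Kazerouni and Van Roy suggest a similar device to keep the planning problem concave.

### 3.2. Regret Bound

Let $\psi_K(x)=x^{-2}\log(1+x^2\sqrt K)$ for $x>0$, and let $\psi_K(0)=\sqrt K$.

**Theorem 1.** *In model (1), under Assumption 1, for all $K\ge1$,*
$$R_K^*\asymp R_K(\mathrm{TP})\asymp\mathbb E\big[\psi_K(\chi(\theta))\big].\tag{3}$$

A model with $\chi\le K^{-1/4}$ thus contributes about $\sqrt K$, while a more exciting model contributes $\chi^{-2}$ times a logarithm. TP attains the optimal order without tuning and without knowledge of $K$.

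## 4. The Effect of Memory

We now evaluate (3) for a seller who cannot rule out memoryless demand and believes that past prices matter less than the current one.

**Assumption 2.** The interior of $\Theta$ contains a point at which all $\phi_i$ vanish, and $\|\phi_i\|_1<|\beta|$ for all $i$ throughout $\Theta$.

Both assumptions hold, for example, for the uniform prior on a small ball around a memoryless model with $\beta<0$ and an interior optimal price.

**Theorem 2.** *Under Assumptions 1 and 2, for $K\ge2$, both $R_K^*$ and $R_K(\mathrm{TP})$ have the following order.*

| Memory | Season length | Regret |
|---|---|---|
| $n=0$ | $H\ge1$ | $\sqrt K$ |
| $n=1$ | $H=2$ | $\sqrt K$ |
| $n=1$ | $H\ge3$ | $K^{1/4}$ |
| $n=2$ | $H=3,4$ | $\sqrt K$ |
| $n=2$ | $H=5$ (†) | $K^{1/4}$ |
| $n=2$ | $H=6$ (†) | $\log^2K$ |
| $n=2$ | $H\ge7$ | $\log K$ |
| $n\ge3$ | $H>n$ | $\sqrt K$ |

*In the two rows marked (†), we also assume that $\|\phi_i\|_1\le\delta_0|\beta|$ on $\Theta$, for a sufficiently small absolute constant $\delta_0>0$.*

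To interpret the table, suppose that $H\ge7$. When $n=1$, we will see that $\chi\asymp|\phi_1|$. Almost every model is then exciting. However, the models with $|\phi_1|\le K^{-1/4}$ have probability of order $K^{-1/4}$ and cost $\sqrt K$ each. When $n=2$, several coefficients must be small at once for excitation to fail, and this is too rare to affect the rate. When $n\ge3$, the two entries of $\phi_2$ appear only in period 3, so no single price path can identify both.

These distinctions are invisible in the worst case. In every row, Lemma 4 below, applied at a memoryless model, gives $\sup_\theta R_K(S,\theta)\gtrsim\sqrt K$ for every strategy $S$.

## 5. An Extension

The last row of the table arises because the early periods have coefficients of their own. Suppose instead that one vector $\phi\in\mathbb R^n$ applies throughout the season:
$$d_h=\alpha+\beta p_h+\sum_{i=1}^{\min(h-1,n)}\phi[i]\,p_{h-i}.\tag{4}$$
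We let $\phi$ range over a known subspace of dimension $m$, so that $D=m+2$. For instance, $m=1$ describes a reference effect of known shape and unknown strength. Assumption 2 is read with $\phi$ in place of the $\phi_i$.

**Theorem 3.** *In model (4), let $H\ge2n+1$ and $K\ge2$. Under Assumptions 1 and 2,*
$$R_K^*\asymp R_K(\mathrm{TP})\asymp\begin{cases}\sqrt K&m=0,\\ K^{1/4}&m=1,\\ \log^2K&m=2,\\ \log K&m\ge3.\end{cases}$$

Each of the first three unknown coefficients therefore lowers the order of regret.

## 6. Analysis of TP

We first prove (3) in a setting that contains both models. We then study the distribution of $\chi$ in each of them.

### 6.1. A General Scenario

Let $d=\alpha\mathbf 1+L_\theta p=X(p)\theta$, where $\alpha$ is the first coordinate of $\theta\in\mathbb R^D$ and $L_\theta$ is a lower triangular matrix that depends linearly on the remaining coordinates. Let $J(\theta)$ be the Jacobian of $p^*$. Our lower bound requires some poorly observed direction to matter for pricing.

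**Assumption 3.** For every $\theta\in\Theta$ there is a unit vector $u$ with $\|X(p^*(\theta))u\|\lesssim\chi(\theta)$ and $\|J(\theta)u\|\gtrsim1$.

### 6.2. Main Result

**Theorem 4.** *Under Assumption 1, $R_K(\mathrm{TP})\lesssim\mathbb E[\psi_K(\chi)]$. Under Assumptions 1 and 3, $R_K^*\gtrsim\mathbb E[\psi_K(\chi)]$.*

The proof has three steps. We bound the regret of TP in one episode in two ways. We next bound the regret of any strategy from below on a small ball. Finally, we average both results over the prior.

#### 6.2.1. Regret in a Single Episode

Write $\mathbb E_k$ for expectation given $\mathcal H_k$. Under TP, define
$$\Delta_k=\mathbb E_k\big[V_\theta(p^*(\theta))-V_\theta(\mathbf p_k)\big],\qquad A_k=I+\sum_{i<k}X(\mathbf p_i)^\top X(\mathbf p_i).$$
Given $\mathcal H_k$, the vectors $\theta$ and $\hat\theta_k$ are independent and identically distributed.

**Lemma 1.** *There is a constant $C$ such that $\operatorname{Cov}(\theta\mid\mathcal H_k)\preceq CA_k^{-1}$ for every $k$ and every history.*

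*Proof.* Replace the prior density by a multiple of $e^{-\|\theta\|^2/2\sigma^2}$ on $\Theta$. The posterior becomes a normal law of covariance $\sigma^2A_k^{-1}$ conditioned on $\Theta$. Conditioning a normal law on a convex body can only decrease its covariance matrix in the positive semidefinite order (Brascamp and Lieb 1976). The true posterior density is at most a constant multiple of the modified one. Since a variance is the least mean squared deviation from a constant, the bound carries over. ∎

**Lemma 2.** *Almost surely, $\Delta_k\lesssim\big(1+\sum_{i<k}\chi(\hat\theta_i)^2\big)^{-1}$.*

*Proof.* By (2) and Lemma 1, $\Delta_k\lesssim\mathbb E_k\|\hat\theta_k-\theta\|^2\lesssim1/\lambda_{\min}(A_k)$. Moreover, $X(\mathbf p_i)^\top X(\mathbf p_i)\succeq\chi(\hat\theta_i)^2I$. ∎

The second bound holds conditionally on any earlier history. Its proof combines a Cauchy–Schwarz step, in the spirit of Russo and Van Roy (2016), with inverse-covariance weights like those of Dani et al. (2007).

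**Lemma 3.** *For $j<k$, almost surely, $\mathbb E_j[\Delta_k]\lesssim(k-j)^{-1/2}$.*

*Proof.* Let $g=X(p^*(\theta))^\top p^*(\theta)$ and $g_i=X(\mathbf p_i)^\top\mathbf p_i$. These vectors are bounded, and they are independent and identically distributed given $\mathcal H_i$. Hence $\Delta_k=\mathbb E_k[g^\top(\theta-\mathbb E_k\theta)]$. By Cauchy–Schwarz and Lemma 1,
$$\Delta_k^2\le\mathbb E_k[g^\top A_k^{-1}g]\,\operatorname{tr}\big(A_k\operatorname{Cov}(\theta\mid\mathcal H_k)\big)\lesssim\mathbb E_k[g^\top A_k^{-1}g].\tag{5}$$

We now approximate $g$ by a combination of $g_j,\dots,g_{k-1}$. Let $\Gamma_i=\mathbb E_i[gg^\top]$, with pseudoinverse $\Gamma_i^+$, and put $w_i=g_i^\top\Gamma_i^+g$. Almost surely $g$ lies in the range of $\Gamma_i$, so
$$\mathbb E[w_ig_i\mid\theta,\mathcal H_i]=g,\qquad\mathbb E_i[w_i^2]=\operatorname{rank}\Gamma_i\le D.$$
Thus the vectors $g-w_ig_i$ are martingale differences for the filtration generated by $\theta$ and the history. With $l=k-j$ and $r=g-l^{-1}\sum_{i=j}^{k-1}w_ig_i$, it follows that $\mathbb E_j\|r\|^2\lesssim1/l$.

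For any vector $v$,
$$v^\top g=v^\top r+\sum_{i=j}^{k-1}\frac{w_i}{l}\,\mathbf p_i^\top X(\mathbf p_i)v\le\Big(\|r\|^2+\sum_{i=j}^{k-1}\frac{w_i^2\|\mathbf p_i\|^2}{l^2}\Big)^{1/2}(v^\top A_kv)^{1/2}.$$
Taking $v=A_k^{-1}g$ shows that $\mathbb E_j[g^\top A_k^{-1}g]\lesssim1/l$. Now apply (5) and Jensen's inequality. ∎

#### 6.2.2. A Local Lower Bound

Put $\rho(\theta)=\chi(\theta)+K^{-1/4}$ and $F(\rho)=\rho^{-2}\log(1+K\rho^4)$. The function $\rho$ is bounded and Lipschitz on $\Theta$, uniformly in $K$. We use the van Trees method (Gill and Levit 1995), as do Keskin and Zeevi (2014) and Ziemann and Sandberg (2022), on a ball whose radius is proportional to $\rho$.

**Lemma 4.** *Let Assumptions 1 and 3 hold, and fix a sufficiently small constant $\eta_0>0$. For $\theta_0\in\Theta$, let $\rho_0=\rho(\theta_0)$, and let $B$ be the open ball of radius $\eta_0\rho_0$ around $\theta_0$. Every strategy $S$ satisfies*
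$$\int_{B\cap\Theta}R_K(S,\theta)\,d\theta\gtrsim\rho_0^DF(\rho_0).$$

*Proof.* By convexity, $B\cap\Theta$ contains a ball of radius $\asymp\rho_0$. Rescale the square of a fixed smooth bump function to obtain a density $\pi_0$ supported on that ball. Then $\pi_0\lesssim\rho_0^{-D}$, and the Fisher information of $\pi_0$ in any unit direction is $\lesssim\rho_0^{-2}$. In this proof we draw $\theta$ from $\pi_0$. It suffices to show that $\bar R=\mathbb E[R_K(S,\theta)]\gtrsim F(\rho_0)$.

Take $u$ from Assumption 3 at $\theta_0$. Let $v$ be the unit vector along $J(\theta_0)u$, and let $f(\theta)=v^\top p^*(\theta)$. For small $\eta_0$, we have $\partial_uf\gtrsim1$ on $B\cap\Theta$.

Let $\zeta_{i,h}$ denote the standardized noise. The score in direction $u$ of the joint law of $\theta$ and the first $k$ episodes is
$$T_k=\partial_u\log\pi_0(\theta)+\sigma^{-1}\sum_{i\le k}\sum_h\zeta_{i,h}\,(X(\mathbf p_i)u)_h.$$
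Its terms are orthogonal, because row $h$ of $X(\mathbf p_i)$ is determined before $\zeta_{i,h}$ is drawn. Also $\|X(\mathbf p_i)u\|\lesssim\rho_0+\|\mathbf p_i-p^*(\theta)\|$. By (2), for $k\le K$,
$$\mathbb E[T_k^2]\lesssim\rho_0^{-2}+k\rho_0^2+\bar R\lesssim\rho_0^{-2}+(k-1)\rho_0^2+\bar R.$$

Integration by parts in $\theta$ gives $\mathbb E[(v^\top\mathbf p_k-f(\theta))T_k]=\mathbb E[\partial_uf]\gtrsim1$. Hence $\mathbb E\|\mathbf p_k-p^*(\theta)\|^2\gtrsim1/\mathbb E[T_k^2]$. Summing over $k$ and writing $y=\rho_0^2\bar R$, we obtain
$$y\gtrsim\log\Big(1+\frac{K\rho_0^4}{1+y}\Big)\ge\log(1+K\rho_0^4)-y.$$
Therefore $y\gtrsim\log(1+K\rho_0^4)$. ∎

#### 6.2.3. Proof of Theorem 4

For $k\ge3$, let $l=\lfloor(k-1)/2\rfloor\ge k/4$, and write $\chi_i=\chi(\hat\theta_i)$. The values $\chi_1,\dots,\chi_l$ are determined by $\mathcal H_{l+1}$. Lemmas 2 and 3 and the convexity of $1/x$ give
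$$\mathbb E_{l+1}[\Delta_k]\lesssim\frac1{\sqrt l+\sum_{i\le l}\chi_i^2}\le\frac1l\sum_{i\le l}\frac1{\sqrt l+l\chi_i^2}.$$
Unconditionally, each $\hat\theta_i$ is distributed according to the prior. Hence
$$\mathbb E[\Delta_k]\lesssim\mathbb E\Big[\frac1{\sqrt k+k\chi(\theta)^2}\Big].$$
This also holds for $k\le2$, by boundedness. The upper bound follows from
$$\sum_{k\le K}\frac1{\sqrt k+k\chi^2}\le\int_0^K\frac{dx}{\sqrt x+x\chi^2}=2\psi_K(\chi).$$

For the lower bound, cover $\Theta$ by finitely many balls of the kind in Lemma 4. By the Vitali covering lemma, there is a disjoint subfamily $B_i$, with centers $\theta_i$, whose threefold enlargements cover $\Theta$. For small $\eta_0$, we have $\rho\asymp\rho(\theta_i)$ on the part of $\Theta$ in the $i$th enlargement. Therefore
$$R_K(S)\gtrsim\sum_i\rho(\theta_i)^DF(\rho(\theta_i))\gtrsim\int_\Theta F(\rho(\theta))\,d\theta.$$
It remains to check that $F(\rho)\gtrsim\psi_K(\chi)$. If $\chi\le K^{-1/4}$, then $F(\rho)\gtrsim\sqrt K\ge\psi_K(\chi)$. Otherwise $\rho\le2\chi$ and $\chi^2\sqrt K\le K\rho^4$, and the inequality follows again. ∎

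### 6.3. Other Technical Results

#### 6.3.1. Proof of Theorem 1

We verify Assumption 3 for both (1) and (4). Write $p=p^*(\theta)$. Differentiating $Q_\theta p=\alpha\mathbf 1$ in direction $u$ gives
$$Q_\theta J(\theta)u=X(p)u+L_u^\top p.\tag{6}$$

In model (1) with $n\ge3$, let $u$ have $\phi_2$-component $(p_2,-p_1)$ and all other components zero. Then $X(p)u=0$ and $L_u^\top p=p_3(p_2,-p_1,0,\dots,0)^\top$. Optimal prices are bounded away from zero, so Assumption 3 holds. This also shows that $\chi\equiv0$.

In the remaining cases, we claim that $X(p)u=0$ and $J(\theta)u=0$ force $u=0$. By (6), they imply $L_u^\top p=0$.

- In model (4), the equations $L_u^\top p=0$, read from the last one upward, give $L_u=0$. The intercept of $u$ then vanishes too.
- In model (1) with $n\le2$, the last equation shows that the $\beta$-component of $u$ vanishes. Rows 1 and 2 of $X(p)u=0$ do the same for $\alpha$ and, if present, $\phi_1$. If $n=2$, coordinate $H-1$ of $L_u^\top p$ and row $H$ of $X(p)u$ eliminate the two entries of $\phi_2$.

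By compactness, there is $c_1>0$ with $\|X(p)u\|+\|J(\theta)u\|\ge2c_1$ for all $\theta\in\Theta$ and all unit $u$. If $\chi(\theta)\le c_1$, the minimizer in Definition 1 satisfies Assumption 3. Otherwise the intercept direction does, since for it $J(\theta)u=Q_\theta^{-1}\mathbf 1$. Theorem 4 now gives (3) in both models. ∎

#### 6.3.2. From Excitation to Rates

**Lemma 5.** *Let $K\ge2$. If $\mathbb P(\chi\le\epsilon)\asymp\epsilon^\kappa$ for $0<\epsilon\le1$, then $\mathbb E[\psi_K(\chi)]$ is of order $K^{1/4}$ when $\kappa=1$ and of order $\log^2K$ when $\kappa=2$. If $\mathbb E[\chi^{-2}]<\infty$, it is of order $\log K$.*

*Proof.* The function $\psi_K$ decreases and $x^2\psi_K(x)$ increases, so $\psi_K(x)\asymp\psi_K(x')$ whenever $x\asymp x'$. Under the first hypothesis, the quantile of $\chi$ at level $s$ is of order $s^{1/\kappa}$. Thus
$$\mathbb E[\psi_K(\chi)]\asymp\int_0^1\psi_K(x)x^{\kappa-1}dx=K^{1/2-\kappa/4}\int_0^{K^{1/4}}t^{\kappa-3}\log(1+t^2)\,dt,$$
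which gives the first two rates. For the third, use $\psi_K(\max\chi)\le\psi_K(\chi)\lesssim\chi^{-2}\log K$. ∎

We next normalize the model. Assumption 1 implies $\beta<0<\alpha$. Let $z$ be the vector of all lag coefficients divided by $2|\beta|$. Then $Q_\theta=2|\beta|(I-B_z)$, where $B_z$ is symmetric and linear in $z$. The optimal path is $\alpha/(2|\beta|)$ times the positive vector
$$p=p(z)=(I-B_z)^{-1}\mathbf 1.$$
Near $z=0$ we have $p=\mathbf 1+B_z\mathbf 1+B_z^2\mathbf 1+\cdots$.

Rescaling prices rescales columns of $X$. Hence $\chi(\theta)\asymp\chi_0(z)$, where $\chi_0(z)=\min_{\|u\|=1}\|X(p(z))u\|$. The vector $z$ ranges over a compact set and has a bounded density. By Assumption 2, that density is bounded away from zero near the origin.

#### 6.3.3. Proof of Theorem 3

If $m=0$, then $\chi\equiv0$. Otherwise we show that $\chi_0(z)\asymp\|z\|$. This gives $\mathbb P(\chi\le\epsilon)\asymp\epsilon^m$, and Lemma 5 completes the proof.

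The vector $u^0=(-1,1,0,\dots,0)$ satisfies $X(p)u^0=p-\mathbf 1$, so $\chi_0\lesssim\|z\|$. For the reverse bound we may let $u$ range over all of $\mathbb R^{n+2}$, since this can only decrease $\chi_0$. By compactness, it suffices to prove the bound near the origin and to show that $\chi_0$ has no other zero.

*Near the origin.* The kernel of $X(\mathbf 1)$ is spanned by $u^0$. A minimizing unit vector therefore has the form $u=\lambda u^0+O(\|z\|)$ with $|\lambda|\ge1/2$, and
$$X(p)u=\lambda B_z\mathbf 1+X(\mathbf 1)(u-\lambda u^0)+O(\|z\|^2).$$
The last $n+1$ rows of $X(\mathbf 1)$ coincide, whereas $(B_z\mathbf 1)_{H-i}-(B_z\mathbf 1)_{H-i+1}=z_i$ for $1\le i\le n$. Hence $\|z\|\lesssim\chi_0+\|z\|^2$, which gives the bound for small $z$.

*No other zero.* Suppose that $X(p)u=0$ for some $u=(\alpha',u_0,\dots,u_n)\ne0$. Put $U(x)=\sum_iu_ix^i$ and $P(x)=\sum_hp_hx^{h-1}$. Then $UP\equiv-\alpha'/(1-x)$ modulo $x^H$. Since $p_1>0$, we must have $\alpha'\ne0$, and we scale so that $\alpha'=-1$. With $l=\deg U$,
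$$(1-x)UP=1+x^HW,\qquad\deg W=l.$$

The matrix $B_z$ is symmetric Toeplitz, so $p_h=p_{H+1-h}$. Reversing coefficients gives $(x-1)\tilde UP=x^{H+l}+\tilde W$, where $\tilde U=x^lU(1/x)$ and $\tilde W=x^lW(1/x)$. Consequently,
$$\tilde U(1+x^HW)=-U(x^{H+l}+\tilde W).$$
Since $2l<H$, the terms of degree below $H$ give $\tilde U=-U\tilde W$. So $\tilde W$ is constant, and evaluation at $x=1$ yields
$$(1-x)UP=1-x^{H+l}.$$

Extend $(p_1,\dots,p_H,0,\dots,0)$, with $l$ zeros, to a periodic sequence $\tilde p$. Its generating function is $1/((1-x)U)$. Thus $\tilde p_h=\sum_\omega c_\omega\omega^h$, where the sum is over $l+1$ distinct roots of unity, one of which is 1.

Suppose that $l\ge1$. The optimality conditions give
$$\tilde p_h-\sum_iz_i(\tilde p_{h-i}+\tilde p_{h+i})=1\qquad(n-l+1\le h\le H-n+l).$$
This range contains at least $l+1$ consecutive indices. Since Vandermonde matrices are invertible,
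$$c_\omega\Big(1-\sum_iz_i(\omega^i+\omega^{-i})\Big)=0\qquad(\omega\ne1).$$
The bracket is positive because $\|z\|_1<1/2$. So $\tilde p$ is constant, which is impossible because it has both zero and positive entries.

Hence $l=0$ and $p$ is constant. Subtracting the optimality conditions for periods $i$ and $i+1$ now gives $z_i=0$ for every $i$. ∎

#### 6.3.4. Two Periods of Memory

Consider model (1) with $n=2$, and write $z=(a,b,c)$. Here $a$ is the normalized coefficient of $p_1$ in period 2, while $b$ and $c$ are those of $p_{h-1}$ and $p_{h-2}$ in later periods. Assumption 2 gives $|b|+|c|<1/2$. With $p_{H+1}=p_{H+2}=0$, the optimality conditions are
$$p_1=1+ap_2+cp_3,\qquad p_2=1+ap_1+bp_3+cp_4,\tag{7}$$
$$(Tp)_h:=p_h-b(p_{h-1}+p_{h+1})-c(p_{h-2}+p_{h+2})=1\qquad(3\le h\le H).\tag{8}$$
The symbol $\tau(r)=1-b(r+r^{-1})-c(r^2+r^{-2})$ is positive on the unit circle. Put $\bar p=1/\tau(1)$. Note that if $a=b$, then $B_z$ is symmetric Toeplitz and so $p_1=p_H$.

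**Lemma 6.** *If $H\ge7$ and $\chi_0(z)=0$, then $z=0$.*

*Proof.* Eliminating the intercept from a kernel vector gives $(\beta',\lambda,\nu)\ne0$ such that
$$e_h:=\beta'(p_h-p_1)+\lambda p_{h-1}+\nu p_{h-2}=0\qquad(3\le h\le H).$$
Define $e_{H+1}$ and $e_{H+2}$ by the same expression. By (8), $(Te)_h=\beta'+\lambda+\nu-\beta'p_1/\bar p$ for $5\le h\le H$. Taking $h=5$, $H-1$ and $H$ in turn gives
$$\beta'+\lambda+\nu=\beta'p_1/\bar p,\qquad ce_{H+1}=0,\qquad be_{H+1}+ce_{H+2}=0.\tag{9}$$
In particular, $e_{H+1}=0$ unless $b=c=0$.

Suppose first that $\beta'=0$. Then $\lambda=-\nu\ne0$, so $p_1=\dots=p_{H-1}$. If $(b,c)\ne0$, then $e_{H+1}=0$ makes the whole path constant, and the last three equations of (8) give $b=c=0$. So $b=c=0$ in any case. Then $p_1=p_3=1$, and (7) gives $a=0$.

We may therefore take $\beta'=1$, so that
$$p_h+\lambda p_{h-1}+\nu p_{h-2}=p_1\qquad(3\le h\le H).\tag{10}$$
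Let $q(r)=r^2+\lambda r+\nu$. By (9), $q(1)=p_1/\bar p>0$, and $x_h=p_h-\bar p$ satisfies the homogeneous form of (10). From $q(1)>0$ and (10) at $h=3$,
$$\nu=1\quad\text{implies}\quad-2<\lambda<0.\tag{11}$$

*Case 1: $c\ne0$.* By (9), equation (10) holds up to $h=H+2$, where it reads $\nu p_H=p_1$. In particular $\nu>0$, and we can use (10) to extend $p$ to all integers. The sequence $Tx$ satisfies the homogeneous recurrence and vanishes at $h=3,4$, so it vanishes everywhere.

Since $x_{H+1}=x_{H+2}\ne0$ and $q(1)\ne0$, the sequence $x$ is not geometric. Its minimal polynomial is therefore $q$, which must divide $r^2\tau(r)$. So $q$ has no root on the unit circle, and (11) gives $\nu\ne1$. It follows that $q$ is coprime to its reciprocal polynomial. Hence $\tau(r)$ is a constant multiple of $q(r)q(1/r)$, and comparing coefficients gives $b=c\lambda(1+\nu)/\nu$.

Equation (10) at $h=1$ reads $\nu p_{-1}=-\lambda p_0$. Comparing (7) with $(Tp)_1=(Tp)_2=1$, we obtain
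$$(a-b)p_1=cp_0,\qquad(a-b)p_2=bp_0+cp_{-1}=c\lambda p_0.$$
We have $a\ne b$, since $p_1/p_H=\nu\ne1$. Hence $\lambda=p_2/p_1>0$. Now (10) gives $\nu<1$ at $h=3$ and $p_H<p_1$ at $h=H$. This contradicts $\nu p_H=p_1$.

*Case 2: $c=0$ and $b\ne0$.* By (8), $x_{h+1}=x_h/b-x_{h-1}$ for $3\le h\le H$. Since $x_{H+1}=-\bar p$, the pairs $(x_h,x_{h+1})$ with $2\le h\le H$ are nonzero. Equation (10) at $h=4,5$ shows that $(x_2,x_3)$ and $(x_3,x_4)$ are both orthogonal to $(\nu-1,\lambda+1/b)$. This vector is nonzero, by (11) and $|1/b|>2$. The two pairs are thus parallel, and
$$p_h=\bar p\,(1-r^{h-H-1})\qquad(2\le h\le H+1)$$
for a real $r$ with $r+1/r=1/b$ and $q(r)=0$. Positivity of $p_{H-1}$ gives $|r|>1$.

Let $\tilde p_1=\bar p(1-r^{-H})>0$ be the value of the same formula at $h=1$. The second equation of (7) gives $ap_1=b\tilde p_1$, and (10) at $h=3$ gives $\nu(p_1-\tilde p_1)=0$. If $p_1=\tilde p_1$, then $a=b$ and $p_1=p_H$. This means $r^{-H}=r^{-1}$, which is impossible.

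Hence $\nu=0$, $\lambda=-r$ and $p_1=(1-r)\bar p$. This forces $r<-1$, so $b<0$ and $a<0$. Then (7) gives $p_1<1$, whereas $1-r>2$ and $\bar p>1/2$ give $p_1>1$.

*Case 3: $b=c=0$.* Here $p_1=p_2=1/(1-a)$ and $p_3=\dots=p_H=1$. If $a\ne0$, comparing (10) at $h=3,4,5$ gives $\lambda=\nu=0$ and then $p_3=p_1$, a contradiction. So $z=0$. ∎

**Lemma 7.** *There is an absolute constant $\delta_0>0$ for which the following holds under the hypotheses of Theorem 2. For $0<\epsilon\le1$, the probability $\mathbb P(\chi\le\epsilon)$ is $\asymp\epsilon$ if $H=5$, is $\asymp\epsilon^2$ if $H=6$, and is $\lesssim\epsilon^{5/2}$ if $H\ge7$.*

*Proof.* It suffices to consider small $z$. For $H\ge7$ this follows from Lemma 6 and compactness. For $H=5,6$ it follows from $\|z\|\le\delta_0$.

For $h\ge3$, put $\xi_h=(p_h-p_1)/p_{h-2}$ and $\eta_h=p_{h-1}/p_{h-2}$. Subtract row 1 of $X(p)$ from each row $h\ge3$ and divide the result by $p_{h-2}$. The remaining entries of that row are $\xi_h$, $\eta_h$ and 1. Taking successive differences, and using rows 1, 2 and 3 as pivots, reduces $X(p)$ to $I_3\oplus Y(z)$, where $Y$ has rows
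$$(\xi_{h+1}-\xi_h,\ \eta_{h+1}-\eta_h),\qquad3\le h\le H-1.$$
These operations and their inverses are bounded. Hence $\chi_0\asymp\sigma_{\min}(Y)$, the least singular value of $Y$.

We have $Y(0)=0$. Row $h$ of the linear part of $Y$ is $(y_{h+1}-y_h,\ y_h-2y_{h-1}+y_{h-2})$, where
$$y=B_z\mathbf 1=(a+c,\ a+b+c,\ 2b+2c,\ \dots,\ 2b+2c,\ 2b+c,\ b+c).$$

*The case $H\ge7$.* Put $t=|b|+|c|$ and $\tilde a=a^2/(1-a)$. From the path in Case 3 above, the first two rows of $Y(a,0,0)$ are $(0,-a)$ and $(-\tilde a,a)$, and the others vanish. Up to errors $O(t\|z\|)$, the first two and last two rows of $Y(z)$ are therefore
$$(0,\ c-a),\qquad(-\tilde a,\ a-b-c),\qquad(-c,\ 0),\qquad(-b,\ -c).$$
Let $v$ be a unit vector that minimizes $\|Yv\|$, and let $E=\sigma_{\min}(Y)+t\|z\|$. The last two rows and the sum of the first two show that
$$cv_1,\qquad bv_1+cv_2,\qquad\tilde av_1+bv_2$$
are all $O(E)$. Multiplying the first row by $a/(1-a)$ shows that $\tilde av_2=O(E)$ as well.

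These four numbers are the coefficients of $(v_1+v_2x)(c+bx+\tilde ax^2)$. For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. Hence $t+a^2\lesssim E$, and for small $z$,
$$\chi_0(z)\gtrsim|b|+|c|+a^2.$$
The set where the right side is $O(\epsilon)$ has volume $O(\epsilon^{5/2})$.

*Reduction for $H=5,6$.* The linear parts of $Y$ are, respectively,
$$\begin{pmatrix}-c&c-a\\-b&a-b-2c\end{pmatrix},\qquad\begin{pmatrix}0&c-a\\-c&a-b-c\\-b&-c\end{pmatrix}.$$
Both are injective in $z$, so $\|Y\|\asymp\|z\|$. Let $\mu(z)$ be the vector of $2\times2$ minors of $Y$. Its norm is the product of the two singular values.

Write $z=t\omega$ with $\omega$ on the unit sphere. The function $f(t,\omega)=\mu(t\omega)/t^2$ is smooth through $t=0$, and $\chi_0\asymp t\|f\|$. Let $\mathcal A(t,\delta)$ be the area of $\{\omega:\|f(t,\omega)\|\le\delta\}$. For some constant $C$,
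$$\mathbb P(\chi\le\epsilon)\lesssim\int_0^{\delta_0}t^2\,\mathcal A(t,C\epsilon/t)\,dt.\tag{12}$$

*The case $H=6$.* The quadratic part of $\mu$ is
$$\big(c(c-a),\ \ b(c-a),\ \ c^2+b(a-b-c)\big).$$
It vanishes exactly on the lines spanned by $(1,0,0)$ and $(1,\pm1,1)$. At $(1,0,0)$ its differential is $(-dc,-db,db)$. At $(1,\pm1,1)$ its first and third components have differentials $dc-da$ and $2dc\pm(da-dc-2db)$. In each case the kernel is the radial line.

For small $t$, the map $f(t,\cdot)$ is thus uniformly bi-Lipschitz on six small caps and bounded away from zero elsewhere. So $\mathcal A(t,\delta)\lesssim\delta^2$, and (12) is $O(\epsilon^2)$.

Conversely, apply the implicit function theorem to $f$ near the direction $(1,1,1)$. It gives a curve issuing from the origin on which the first and third minors vanish. The middle row of $Y$ is nonzero along this curve, so $Y$ has rank one and $\chi_0=0$ there. Since $\chi_0$ is Lipschitz, a tube around a fixed short arc gives $\mathbb P(\chi\le\epsilon)\gtrsim\epsilon^2$.

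*The case $H=5$.* The quadratic part of $\mu=\det Y$ is $(b+c)(2c-a)$. Its zeros on the sphere form two great circles, which cross transversally in the directions $\pm(2,-1,1)$. Away from the crossings the zeros are regular, and they contribute $O(\delta)$ to $\mathcal A(t,\delta)$.

Along $z=(2c,-c,c)$, the expansion of $p$ gives
$$p=\mathbf 1+c\,(3,2,0,-1,0)+c^2(4,5,2,2,1)+O(c^3).$$
It follows that $\xi_4-\xi_3$ and $\eta_4-\eta_3$ both equal $-c+O(c^2)$, while
$$\xi_5-\xi_3=-10c^2+O(c^3),\qquad\eta_5-\eta_3=-4c^2+O(c^3).$$
Hence $\det Y=-6c^3+O(c^4)$, so $\partial_tf\ne0$ at both crossings when $t=0$.

By the Morse lemma with a parameter, near each crossing there are coordinates $(s_1,s_2)$, depending smoothly on $t$, in which $f=s_1s_2+\gamma(t)$. The preceding computation shows that $|\gamma(t)|\asymp t$. Under area measure on a bounded region, $s_1s_2$ has density $O(1+\log_+(1/|x|))$ at $x$. Integrating over $|x+\gamma(t)|\le\delta$ gives $\mathcal A(t,\delta)\lesssim\delta\log(1/t)$. So (12) is $O(\epsilon)$.

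Conversely, the implicit function theorem at a regular zero of $f(0,\cdot)$ gives a piece of surface, arbitrarily near the origin, on which $\chi_0=0$. A neighborhood of that piece gives $\mathbb P(\chi\le\epsilon)\gtrsim\epsilon$. ∎

#### 6.3.5. Proof of Theorem 2

We have $\chi\equiv0$ when $n=0$, when $H<D$, and, by Section 6.3.1, when $n\ge3$. Theorem 1 therefore gives every row with rate $\sqrt K$. For $n=1$, models (1) and (4) coincide, so the row $H\ge3$ is the case $m=1$ of Theorem 3. The other three rows follow from Theorem 1 and Lemmas 5 and 7. For $H\ge7$ we use the fact that $\mathbb P(\chi\le\epsilon)\lesssim\epsilon^{5/2}$ implies $\mathbb E[\chi^{-2}]<\infty$. ∎

## 7. Concluding Remarks

We showed that the cost of learning to price with linear reference effects is governed by the prior probability that the optimal price path is nearly uninformative. Thompson Pricing attains this cost up to a constant factor. Short memory can reduce regret far below $\sqrt K$, and longer memory preserves the gain when its coefficients are shared across the season.

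Our constants depend on $n$, $H$ and the prior, so the results compare rates in $K$ and do not rank memory durations at a fixed horizon. We have not treated binding price limits or nonconcave revenue. For $n=2$ and $H\in\{5,6\}$, Theorem 1 holds under Assumption 1 alone, but we have evaluated it only for weak reference effects.
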